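\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}

\newcommand{\bN}{\mathbb N}
\newcommand{\bR}{\mathbb R}
\newcommand{\bT}{\mathbb T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\Ind}[1]{\mathbf 1_{#1}}
\DeclareMathOperator*{\argmax}{arg\,max}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Short proofs of two existence theorems\\ for discrete time Kyle games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{KL} proved two existence theorems for Kyle's model of insider trading with randomised orders. We give a short proof of each, under no additional assumptions.

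First, every multi-period Kyle game with finitely many states and order sizes has a sequential Kyle equilibrium. We write the insider's strategy as an explicit function of the market maker's beliefs, apply Brouwer's theorem to the beliefs alone, and pass to the limit in one inequality.

Second, the single-period game has an equilibrium if the true value lies in $[0,1]$, the insider's orders are confined to a compact set, and the noise trader's demand has a density. In the weak$^*$ topology, the price functions form a compact set and both equilibrium conditions are closed. Hence a standard fixed point theorem applies to the game itself, and no approximation by finite games is needed.
\end{abstract}

\section{Introduction}

This paper is about the existence of equilibria in the discrete time model of \citet{Kyle}. An insider who has private information about the true value of an asset submits orders alongside a noise trader. A market maker sees only the sum of the two orders. In equilibrium, his price is the conditional expectation of the true value, and her strategy maximises her expected profit at his prices.

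Much of the literature exploits special distributions or a special information structure. \citet{Kyle} constructs an affine equilibrium for normal distributions, and \citet{MT} show that it is the only pure strategy equilibrium of the single-period Gaussian model. \citet{Back} treats continuous time with Brownian noise. \citet{RV} dispense with normality by letting the insider see the noise trader's order. For a related limit order market with a bounded true value, \citet{CL} obtain an equilibrium from Schauder's theorem.

\citet{KL} formulate the model as an extensive form game in which the insider may randomise, and they prove two existence theorems. Their Theorem~2.16 provides a sequential equilibrium, in the spirit of \citet{KW}, for every finite multi-period game. Their Theorem~4.4 provides an equilibrium for the single-period game with bounded values, an interval of orders, and bounded absolutely continuous noise. We reprove both theorems in full and use none of their lemmas. We know of no earlier proofs besides the original ones.

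\smallskip

Section~\ref{sec:finite} deals with the finite game (Theorem~\ref{thm:finite}). The original proof follows \citet{Selten}. It introduces perturbed games with one agent at each node of the insider, and applies Kakutani's theorem to a correspondence on strategies and beliefs. It then derives optimality in the perturbed subgames from the optimality of the agents. Finally, it removes the perturbation by approximating every competing strategy. We solve the insider's \emph{unperturbed} problem first, for all prices. This assigns a loss $d\ge0$ to each order at each node, and we let the insider choose the order with weight $e^{-nd}$. Bayes' rule then becomes a continuous self-map of the beliefs, and the inequality $de^{-nd}\le 1/n$ shows that limit points of its fixed points give equilibria. There are no perturbed games, agents, correspondences, or approximations of competing strategies.

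Exponential weights are a known device. \citet{MP} use them to approximate sequential equilibria of finite games by agent quantal response equilibria; see also \citet{Turocy}. There, the weights are computed from the continuation payoffs of the unknown strategy itself, so that the strategy is only defined implicitly. Our weights are computed from the optimal continuation payoffs, as in the Boltzmann equilibria of mean field games of \citet[Section~4.2]{CK}.

Section~\ref{sec:continuous} deals with the single-period game with values in $[0,1]$, a compact set of orders, and absolutely continuous noise (Theorem~\ref{thm:continuous}). Here the saving is larger. \citet{KL} observe that the price functions are not sequentially compact under convergence almost everywhere, and they therefore forgo infinite-dimensional fixed point theorems. They discretise the game, invoke their first theorem, and pass to the limit with the help of Prohorov's theorem for Young measures, a Koml\'os-type lemma, Ranga Rao's uniformity theorem, and an approximation lemma for strategies. We show that all of these steps can be dropped. Both equilibrium conditions involve the price only through averages over the noise, and such averages are continuous in the weak$^*$ topology, in which the price functions are compact.

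The equicontinuity estimate~\eqref{eq:equi} that we use for this is taken from the proof of Lemma~4.6 in \citet{KL}. The description of strategies by joint laws is due to \citet{MW}, and fixed point arguments in weak topologies are familiar from that paper and from \citet{Balder}. Our contribution is the observation that these known tools suffice for Kyle games. The textbook results on which we rely are stated in the appendix.

\section{The finite Kyle game}\label{sec:finite}

The first two subsections recall the model and the equilibrium concept of \citet[Section~2]{KL}. The whole proof is in Subsection~\ref{sec:proof}. For a finite set $A$, we write $\Delta A$ for the simplex of probability distributions on $A$.

\subsection{Extensive form}

A \emph{finite Kyle game} with $T\in\bN$ rounds has the following data:
\begin{itemize}
\item states $I=\{1,\dots,N\}$, true values $v^1\ge\dots\ge v^N$, and a prior $\nu\in\Delta I$ with $\nu>0$;
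\item partitions $\cI_1,\dots,\cI_{T+1}$ of $I$, each refining the previous one, where $\cI_{T+1}$ consists of the singletons;
\item non-empty finite sets $E_X,E_Z\subseteq\bR$ of orders of the insider and the noise trader, and a distribution $\zeta\in\Delta E_Z$ with $\zeta>0$.
\end{itemize}
The possible total orders form the set $E_Y:=E_X+E_Z$.

\begin{definition}[Game tree]
The \emph{terminal nodes} are the sequences
\[
\omega=(J_1,x_1,z_1,\dots,J_T,x_T,z_T,J_{T+1})
\]
with $J_t\in\cI_t$, $x_t\in E_X$, $z_t\in E_Z$, and $J_1\supseteq\dots\supseteq J_{T+1}$. The \emph{state} of $\omega$ is the element $i$ of $J_{T+1}$. A \emph{node} is an initial segment of a terminal node, the root being the empty segment. Among the non-terminal nodes, $\bT_X$ collects those that end in some $J_t$, $\bT_Z$ those that end in some $x_t$, and $\bT_V$ the root and those that end in some $z_t$.
\end{definition}

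\begin{definition}[Strategies and prices]
A \emph{behaviour strategy} is an element $\xi$ of $\Xi:=(\Delta E_X)^{\bT_X}$. It is \emph{completely mixed} if $\xi(\tau,x)>0$ for all $\tau\in\bT_X$ and $x\in E_X$. A \emph{pricing system} $S$ consists of functions $S_t:(E_Y)^t\to[v^N,v^1]$, $t=1,\dots,T$.
\end{definition}

Put $J_0:=I$. Under $\xi$, play moves from a node $\tau$ to its direct successor $\sigma$ with probability
\[
q^\xi(\tau,\sigma):=
\begin{cases}
\nu(J_t)/\nu(J_{t-1}) &\text{if }\tau\in\bT_V,\ \sigma=(\tau,J_t),\\
\xi(\tau,x) &\text{if }\tau\in\bT_X,\ \sigma=(\tau,x),\\
\zeta(z) &\text{if }\tau\in\bT_Z,\ \sigma=(\tau,z).
\end{cases}
\]
For $\tau\notin\bT_X$ this does not depend on $\xi$, and we write $q(\tau,\sigma)$. At a terminal node $\omega$ with state $i$, the insider receives
\[
U(\omega,S):=\sum_{t=1}^T\big[v^i-S_t(x_1+z_1,\dots,x_t+z_t)\big]x_t.
\]
Her expected payoff $u_\tau(\xi,S)$ in the subgame that starts at $\tau$ is given by
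\begin{equation}\label{eq:u}
u_\omega(\xi,S)=U(\omega,S),\qquad u_\tau(\xi,S)=\sum_\sigma q^\xi(\tau,\sigma)\,u_\sigma(\xi,S)
\end{equation}
for terminal $\omega$ and non-terminal $\tau$, where $\sigma$ runs through the direct successors of $\tau$.

\subsection{Sequential Kyle equilibrium}

Let play start at the root. For $y\in(E_Y)^t$, let $p^\xi_Y(i,y)$ be the probability under $\xi$ that the state is $i$ and $(x_1+z_1,\dots,x_t+z_t)=y$. Put $p^\xi_Y(y):=\sum_{i}p^\xi_Y(i,y)$. These probabilities are polynomials in $\xi$.

\begin{definition}[Beliefs]
A \emph{system of beliefs} $\mu$ assigns a distribution $\mu_t(\,\cdot\mid y)\in\Delta I$ to each $t\le T$ and $y\in(E_Y)^t$. The set of these systems is denoted by $\cM$, and the prices induced by $\mu$ are
\[
S^\mu_t(y):=\sum_{i\in I}\mu_t(i\mid y)\,v^i.
\]
We call $\mu$ \emph{rational} assuming $\xi$ if
\begin{equation}\label{eq:bayes}
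\mu_t(i\mid y)=\frac{p^\xi_Y(i,y)}{p^\xi_Y(y)}\qquad\text{whenever }p^\xi_Y(y)>0.
\end{equation}
\end{definition}

Both $\Xi$ and $\cM$ are finite products of simplices, hence compact convex subsets of Euclidean spaces.

\begin{definition}[Sequential Kyle equilibrium]
A pair $(\xi^\star,\mu^\star)\in\Xi\times\cM$ is a \emph{sequential Kyle equilibrium} if it has the following two properties.
\begin{itemize}
\item[(i)] Subgame optimality: $u_\tau(\xi^\star,S^{\mu^\star})\ge u_\tau(\xi,S^{\mu^\star})$ for all $\tau\in\bT_V$ and $\xi\in\Xi$.
\item[(ii)] Consistency: $(\xi^\star,\mu^\star)$ is a limit of pairs $(\xi^n,\mu^n)$ in which $\xi^n$ is completely mixed and $\mu^n$ is rational assuming $\xi^n$.
\end{itemize}
\end{definition}

\begin{theorem}[{\citealp[Theorem~2.16]{KL}}]\label{thm:finite}
A sequential Kyle equilibrium exists in each finite Kyle game.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{sec:proof}

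For a pricing system $S$, define the value $w_\tau(S)$ of each node backwards, starting from $w_\omega(S):=U(\omega,S)$ at the terminal nodes:
\[
w_\tau(S):=\max_{x\in E_X}w_{(\tau,x)}(S)\quad(\tau\in\bT_X),\qquad
w_\tau(S):=\sum_\sigma q(\tau,\sigma)\,w_\sigma(S)\quad(\tau\in\bT_V\cup\bT_Z).
\]
The \emph{loss} of the order $x$ at $\tau\in\bT_X$ is
\[
d(\tau,x,S):=w_\tau(S)-w_{(\tau,x)}(S)\ge0.
\]
It is continuous in $S$, and at each $\tau$ it vanishes for at least one $x$. The next lemma is the usual verification step of dynamic programming.

\begin{lemma}\label{lem:verification}
Suppose that $\xi^\star\in\Xi$ satisfies $\xi^\star(\tau,x)\,d(\tau,x,S)=0$ for all $\tau\in\bT_X$ and $x\in E_X$. Then $u_\tau(\xi,S)\le w_\tau(S)=u_\tau(\xi^\star,S)$ for all nodes $\tau$ and all $\xi\in\Xi$.
\end{lemma}

\begin{proof}
The claim holds at the terminal nodes. Assume that it holds at the direct successors of $\tau$. If $\tau\notin\bT_X$, average over them with the weights $q(\tau,\cdot)$. If $\tau\in\bT_X$, then \eqref{eq:u} gives
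\[
u_\tau(\xi,S)\le\sum_x\xi(\tau,x)\,w_{(\tau,x)}(S)=w_\tau(S)-\sum_x\xi(\tau,x)\,d(\tau,x,S)\le w_\tau(S),
\]
with equality throughout for $\xi=\xi^\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
\emph{Step 1 (Fixed point).} For $n\in\bN$, define a continuous map $L_n:\cM\to\Xi$ by
\begin{equation}\label{eq:logit}
L_n(\mu)(\tau,x):=\frac{e^{-n\,d(\tau,x,S^\mu)}}{\sum_{x'\in E_X}e^{-n\,d(\tau,x',S^\mu)}}.
\end{equation}
Its values are completely mixed. Under a completely mixed $\xi$, every terminal node has positive probability, and hence so has every $y\in(E_Y)^t$. For such $\xi$, formula~\eqref{eq:bayes} therefore defines a system of beliefs $B(\xi)$ that depends continuously on $\xi$. By Brouwer's theorem, $B\circ L_n:\cM\to\cM$ has a fixed point $\mu^n$. Thus $\xi^n:=L_n(\mu^n)$ is completely mixed, and $\mu^n$ is rational assuming $\xi^n$.

\emph{Step 2 (Limit).} A subsequence of $(\xi^n,\mu^n)$ converges to some $(\xi^\star,\mu^\star)\in\Xi\times\cM$, and this pair is consistent by definition. The denominator in \eqref{eq:logit} is at least $1$, and $ae^{-na}\le1/n$ for $a\ge0$. Hence
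\[
0\le\xi^n(\tau,x)\,d(\tau,x,S^{\mu^n})\le\frac1n\qquad\text{for all }\tau\in\bT_X,\ x\in E_X.
\]
In the limit, $\xi^\star(\tau,x)\,d(\tau,x,S^{\mu^\star})=0$, and Lemma~\ref{lem:verification} yields subgame optimality.
\end{proof}

\begin{remark}
Equation~\eqref{eq:bayes} passes to the limit wherever $p_Y^{\xi^\star}(y)>0$. So $(\xi^\star,S^{\mu^\star})$ is also a Kyle equilibrium in the sense of \citet[Definition~2.6]{KL}, which gives their Theorem~2.7. Moreover, the only property of $U$ that we used is its continuity in $S$. The same proof thus covers finite games in which the insider maximises the expectation of a continuous utility function of her profit.
\end{remark}

\section{The continuous state game}\label{sec:continuous}

This section is independent of the previous one, and there is now a single trading round. The true value has an arbitrary Borel distribution $\nu$ on $E_V:=[0,1]$. The insider observes it and chooses an order from a non-empty compact set $E_X\subseteq\bR$. The noise trader's order is independent of both, and its distribution $\zeta$ on $\bR$ has a Lebesgue density $g:\bR\to[0,\infty)$.

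\begin{definition}[Strategies and prices]
An \emph{insider strategy} is a probability kernel (Young measure) $\xi(v,dx)$ from $E_V$ to $E_X$. A \emph{price function} is a Borel map $S:\bR\to[0,1]$.
\end{definition}

\begin{definition}[Continuous Kyle equilibrium]\label{def:continuous}
A strategy $\xi_\star$ and a price function $S_\star$ form a \emph{continuous Kyle equilibrium} if they have the following two properties.
\begin{itemize}
\item[(i)] Profit maximisation: among all strategies, $\xi_\star$ maximises
\[
\xi\mapsto\iiint[v-S_\star(x+z)]\,x\;\zeta(dz)\,\xi(v,dx)\,\nu(dv).
\]
\item[(ii)] Rational pricing: for every $A\in\cB(\bR)$,
\[
\iiint[v-S_\star(x+z)]\,\Ind{A}(x+z)\;\zeta(dz)\,\xi_\star(v,dx)\,\nu(dv)=0.
\]
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:continuous}
For every distribution $\nu$ on $[0,1]$, every non-empty compact $E_X\subseteq\bR$, and every absolutely continuous distribution $\zeta$ on $\bR$, the single-period game has a continuous Kyle equilibrium.
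\end{theorem}

Theorem~4.4 of \citet{KL} is the case in which $\zeta$ is concentrated on $[-1,1]$ and $E_X=[\underline x,\overline x]$ with integers $\underline x<0<\overline x$. Their price functions are defined on $[\underline x-1,\overline x+1]$ only. This makes no difference, since prices outside that interval then enter neither (i) nor (ii).

\subsection{Compactness and continuity}

Let $\Pi$ be the set of Borel probability measures on $E_V\times E_X$ with first marginal $\nu$. By disintegration, these are exactly the measures $\xi(v,dx)\nu(dv)$ given by insider strategies. Let
\[
\cH:=\{h\in L^\infty(\bR):0\le h\le1\}
\]
be the set of price functions modulo Lebesgue null sets. We equip $\Pi\subseteq C(E_V\times E_X)^*$ and $\cH\subseteq L^1(\bR)^*$ with their weak$^*$ topologies. Both sets are non-empty, convex, bounded, and weak$^*$ closed. By Theorem~\ref{thm:standard}(a), they are compact and metrisable.

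For $h\in\cH$, the average over the noise,
\[
\overline h(x):=\int h(x+z)\,\zeta(dz)=\int h(y)\,g(y-x)\,dy,
\]
is independent of the representative of $h$, for \emph{every} $x$. For $\pi=\xi(v,dx)\nu(dv)$ and a price function $S$, the two integrals in Definition~\ref{def:continuous} take the form
\begin{equation}\label{eq:uR}
\begin{aligned}
u(\pi,S)&:=\int x\big[v-\overline S(x)\big]\,\pi(dv,dx),\\
R_A(\pi,S)&:=\int\big[v\,\overline{\Ind{A}}(x)-\overline{S\Ind{A}}(x)\big]\,\pi(dv,dx).
\end{aligned}
\end{equation}
In particular, they are well defined on $\Pi\times\cH$ and affine in each argument.

\begin{lemma}[Joint continuity]\label{lem:continuity}
The functions $u$ and $R_A$, $A\in\cB(\bR)$, are continuous on $\Pi\times\cH$.
\end{lemma}

\begin{proof}
For all $h\in\cH$,
\begin{equation}\label{eq:equi}
|\overline h(x+\delta)-\overline h(x)|\le\int|g(y-\delta)-g(y)|\,dy,
\end{equation}
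and the right-hand side tends to $0$ as $\delta\to0$. So the functions $\overline h$, $h\in\cH$, are equicontinuous. If $h_n\to h$ in $\cH$, then $\overline{h_n}(x)\to\overline h(x)$ for each $x$, because $g(\cdot-x)\in L^1(\bR)$. By equicontinuity, the convergence is uniform on the compact set $E_X$.

Now let $(\pi_n,S_n)\to(\pi,S)$. Then also $S_n\Ind{A}\to S\Ind{A}$ in $\cH$, since multiplication by $\Ind{A}$ maps $L^1(\bR)$ into itself. In either line of \eqref{eq:uR}, the integrands $f_n$ belonging to $S_n$ therefore converge uniformly to the continuous integrand $f$ belonging to $S$. It follows that
\[
\Big|\int f_n\,d\pi_n-\int f\,d\pi\Big|\le\sup|f_n-f|+\Big|\int f\,d\pi_n-\int f\,d\pi\Big|\longrightarrow0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:continuous}}

Consider the following self-correspondence of the compact convex set $\Pi\times\cH$:
\[
F(\pi,S):=\argmax_{\pi'\in\Pi}u(\pi',S)\ \times\ \big\{S'\in\cH:R_A(\pi,S')=0\text{ for all }A\in\cB(\bR)\big\}.
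\]
The first factor is non-empty because $u(\cdot,S)$ is continuous and $\Pi$ is compact. The second is non-empty because, under $\pi\otimes\zeta$, the conditional expectation of $v$ given $x+z$ can be written as $S'(x+z)$ with a Borel map $S':\bR\to[0,1]$. Both factors are convex, as $u(\cdot,S)$ and $R_A(\pi,\cdot)$ are affine. The graph of $F$ consists of all $(\pi,S,\pi',S')$ such that
\[
u(\pi',S)\ge u(\rho,S)\quad\text{for all }\rho\in\Pi,\qquad R_A(\pi,S')=0\quad\text{for all }A\in\cB(\bR).
\]
By Lemma~\ref{lem:continuity}, it is an intersection of closed sets.

Theorem~\ref{thm:fixed}(b) now provides a fixed point $(\pi_\star,S_\star)$ of $F$. Write $\pi_\star=\xi_\star(v,dx)\nu(dv)$ and choose a $[0,1]$-valued Borel representative of $S_\star$. The two components of the relation $(\pi_\star,S_\star)\in F(\pi_\star,S_\star)$ are conditions (i) and (ii) of Definition~\ref{def:continuous}. \qed

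\begin{remark}[Brouwer's theorem suffices]
The infinite-dimensional fixed point theorem is only a convenience. It can be replaced by the device of Subsection~\ref{sec:proof}, as follows. Let $(x_k)_{k\in\bN}$ be dense in $E_X$, and fix $n$. For $p\in[0,1]^n$, define $\pi^p\in\Pi$ by letting the insider, given $v$, choose $x_k$, $k\le n$, with probability proportional to $\exp(n^2x_k(v-p_k))$. The price function
\[
S^p(y):=\frac{\int v\,g(y-x)\,\pi^p(dv,dx)}{\int g(y-x)\,\pi^p(dv,dx)}\qquad(0/0:=0)
\]
satisfies $R_A(\pi^p,S^p)=0$ for all $A$ by Fubini's theorem. The set of $y$ at which the denominator vanishes does not depend on $p$, so $S^p(y)$ is continuous in $p$. By dominated convergence, $p\mapsto(\overline{S^p}(x_k))_{k\le n}$ is a continuous self-map of $[0,1]^n$. Let $(\pi_n,S_n)$ be the pair belonging to one of its fixed points. Applying $ae^{-n^2a}\le n^{-2}$ to the loss of each of the $n$ orders relative to the best of them, we get
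\[
u(\pi_n,S_n)\ge\int\max_{k\le m}x_k\big[v-\overline{S_n}(x_k)\big]\,\nu(dv)-\frac1n\qquad\text{for }m\le n.
\]
Let $(\pi_\star,S_\star)$ be the limit of a subsequence. By Lemma~\ref{lem:continuity}, $R_A(\pi_\star,S_\star)=0$ for all $A$. Letting first $n$ and then $m$ tend to infinity, and using the continuity of $\overline{S_\star}$, we also obtain
\[
u(\pi_\star,S_\star)\ge\int\max_{x\in E_X}x\big[v-\overline{S_\star}(x)\big]\,\nu(dv)\ge u(\rho,S_\star)\qquad\text{for all }\rho\in\Pi.
\]
\end{remark}

\begin{remark}[Oscillating prices]
The Rademacher functions, by which \citet{KL} illustrate the lack of compactness, do no harm here. Rescaled to take the values $0$ and $1$, they converge in the weak$^*$ sense to the constant $1/2$, and the limiting average prices are those of this constant. With several rounds, however, later orders and later prices may both oscillate in an earlier total order, and weak limits do not respect products. Like the original theorem, ours makes no claim about multi-period games with a continuum of orders.
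\end{remark}

\appendix
\section{Appendix}

We state the general results used above. Section~\ref{sec:finite} needs only Theorem~\ref{thm:fixed}(a). Part~(b) of that theorem is due to \citet{Fan} and \citet{Glicksberg}. Proofs of all statements can be found in \citet{AB} or \citet{Kallenberg}.

\begin{theorem}[Fixed points]\label{thm:fixed}
Let $C$ be a non-empty compact convex subset of a locally convex Hausdorff space.
\begin{itemize}
\item[(a)] (Brouwer) If the space is $\bR^d$, every continuous map $C\to C$ has a fixed point.
\item[(b)] (Kakutani--Fan--Glicksberg) If $F:C\rightrightarrows C$ has a closed graph and non-empty convex values, then $c\in F(c)$ for some $c\in C$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:standard}
The following statements hold.
\begin{itemize}
\item[(a)] (Banach--Alaoglu) In the dual of a separable Banach space, every bounded weak$^*$ closed set is compact and metrisable in the weak$^*$ topology.
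\item[(b)] (Continuity of translations) If $g\in L^1(\bR)$, then $\int|g(y-\delta)-g(y)|\,dy\to0$ as $\delta\to0$.
\item[(c)] (Disintegration) A Borel probability measure on a product of two compact metric spaces with first marginal $\nu$ equals $\xi(v,dx)\nu(dv)$ for some probability kernel $\xi$.
\end{itemize}
\end{theorem}

\end{document}
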